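# The gap inequalities for the max-cut problem have semidefinite extension complexity $2^{\Theta(n^2)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap inequalities of Laurent and Poljak define a convex relaxation of the max-cut problem on $n$ vertices. We determine the size of its smallest exact semidefinite formulation, up to a constant factor in the exponent. We show that (i) the relaxation has a second-order cone formulation of size $2^{O(n^2)}$; (ii) every exact semidefinite formulation of it has size $2^{\Omega(n^2)}$; (iii) the lower bound holds for every class of gap inequalities that includes all those with gap 2. The cut polytope itself has a linear formulation of size $2^{n-1}$. No complexity-theoretic assumption is used.

*Keywords:* Max-cut problem; Cutting planes; Extended formulations; Semidefinite programming

## 1. Introduction

In the *max-cut* problem, one splits the vertices of an edge-weighted graph into two sides so as to maximize the weight of the edges running between them. Exact algorithms for it rely on linear and semidefinite relaxations of the *cut polytope* (see [4,10]). Laurent and Poljak [16] observed that the triangle, odd clique, hypermetric and positive semidefinite (psd) inequalities are all implied by a single family, the *gap* inequalities.

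An infinite family of inequalities can sometimes be imposed all at once. The psd inequalities, for example, amount to one matrix constraint of order $n$. It is natural to ask whether the gap inequalities can be imposed in a similar way, and at what cost. Galli, Kaparis and Letchford [8] gave evidence that they are complicated, assuming $\mathcal{NP}\ne\mathrm{Co}\,\mathcal{NP}$. They also found a finite separation algorithm, and asked whether the inequalities define a polyhedron.

The present paper determines this cost unconditionally. Let $\mathrm{GAP}_n$ be the convex set defined by all gap inequalities on $n$ vertices. We prove the following.

- $\mathrm{GAP}_n$ has a second-order cone formulation of size $2^{O(n^2)}$ (Theorem 3).
- Every exact semidefinite formulation of $\mathrm{GAP}_n$ has size $2^{\Omega(n^2)}$, whatever auxiliary variables and real coefficients it uses. The same holds for every convex set that contains $\mathrm{GAP}_n$ and satisfies the inequalities with gap 2 (Theorem 6).

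The lower bound is exponential in the dimension $\binom n2$. The cut polytope, in contrast, can be formulated by listing its $2^{n-1}$ vertices. For large $n$, the relaxation is therefore far more expensive to formulate than the problem that it relaxes. The construction also shows that $\mathrm{GAP}_n$ is not a polyhedron for $n\ge22$, so linear formulations are not an option.

Familiarity with semidefinite duality and elementary Fourier analysis is assumed. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

The paper is organized as follows. Section 2 recalls earlier work, and Section 3 gives the upper bound. In Section 4, we construct a face of the cone of gap inequalities that is indexed by $2^{\Omega(n^2)}$ integer points. In Section 5, we prove a lower bound for psd factorizations over arbitrary sets of integer points. Section 6 combines the two and mentions some open questions.

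## 2. Literature review

The cut polytope $\mathrm{CUT}_n$ is the convex hull of the incidence vectors $x$ of the cuts in $K_n$. For $b\in\mathbb R^n$, let $\sigma(b)=\sum_i b_i$. We call the numbers $b^Tz$, for $z\in\{\pm1\}^n$, the *signed sums* of $b$. The *gap* $\gamma(b)$ is the smallest absolute value of a signed sum. The gap inequalities [16] are

$$\sum_{i<j}b_ib_jx_{ij}\le(\sigma(b)^2-\gamma(b)^2)/4\qquad(b\in\mathbb Z^n).$$

A *gap-2* inequality is one with $b\in\mathbb Z^n$ and $\gamma(b)=2$.

We work in the affine space of symmetric matrices $X$ with unit diagonal, setting $X_{ij}=1-2x_{ij}$. Cuts then become the matrices $zz^T$, and the gap inequalities become

$$g_b(X):=b^TXb-\gamma(b)^2\ge0. \tag{1}$$

By homogeneity and continuity, (1) holds on $\mathrm{GAP}_n$ for all real $b$. Every matrix in $\mathrm{GAP}_n$ is psd, and $I\in\mathrm{GAP}_n$.

For $n'\le n$, the projection of $\mathrm{GAP}_n$ onto the leading $n'\times n'$ submatrix is $\mathrm{GAP}_{n'}$. One inclusion follows by padding $b$ with zeros. For the other, duplicate a row and column of $X$, and note that merging two entries of $b$ into their sum cannot decrease the gap.

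The hypermetric inequalities define a polyhedron [3], as do the rounded psd inequalities [19]. It is shown in [8] that the latter do not imply all gap inequalities unless $\mathcal{NP}=\mathrm{Co}\,\mathcal{NP}$. The same paper reduces gap separation to doubly exponentially many convex quadratic programs. Computational experience is reported in [9].

A *semidefinite formulation of size $r$* expresses a convex set as an affine image of the intersection of the cone of $r\times r$ psd matrices with an affine subspace. The least such $r$ is the *semidefinite extension complexity* of the set. *Linear* and *second-order cone* formulations are the special cases with diagonal blocks of order 1 and at most 2, respectively. Not every convex semialgebraic set has a semidefinite formulation [21], and the cone of $3\times3$ psd matrices has no second-order cone formulation [6].

The study of formulation size goes back to Yannakakis [22]. For $\mathrm{CUT}_n$, Fiorini et al. [7] proved an exponential bound for linear formulations, and Lee, Raghavendra and Steurer [17] proved a bound of $2^{\Omega(n^{2/13})}$ for semidefinite ones. Exponential or nearly exponential semidefinite bounds have recently been obtained for matching [20], for constraint satisfaction problems [15] and for further 0-1 problems [5]. A lower bound for $\mathrm{CUT}_n$ can never exceed $2^{n-1}$, so Theorem 6 cannot be inherited from one. We know of no earlier bound on the size of formulations of $\mathrm{GAP}_n$.

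We will use the following two known results. Here $\langle A,B\rangle=\operatorname{tr}(AB)$ for real symmetric $A$ and $B$.

**Theorem 1** (*Gouveia, Parrilo & Thomas [11]; see also [7]*). *Suppose that a non-empty set $K$ has a semidefinite formulation of size $r$, and that the affine functions $f_t$ are non-negative on $K$. Then there are psd matrices $A_X$ and $B_t$ of order $r+1$ such that $f_t(X)=\langle A_X,B_t\rangle$ for all $X\in K$ and all $t$.*

(To obtain this form, restrict the formulation to the smallest face of the psd cone containing it, and apply strong duality. The extra row and column hold a non-negative constant.)

**Theorem 2** (*Lenstra, Lenstra & Lovász [18]*). *For every positive definite matrix $X$, there is a unimodular integer matrix $W$ such that $W^TXW=U^T\mathrm{Diag}(d)\,U$. Here $U$ is unit upper triangular with off-diagonal entries in $[-\frac12,\frac12]$, and $d_{i+1}\ge d_i/2>0$ for all $i$.*

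## 3. On second-order cone formulations

We first show that a fixed, finite set of rank-one matrices can replace the psd cone. The lemma is in the spirit of the polyhedrality results of [3,19], but we need a quantitative statement.

**Lemma 1.** *There is a set $\mathcal V$ of $2^{O(n^2)}$ vectors such that every $X\in\mathrm{GAP}_n$ is a non-negative combination of the matrices $vv^T$, $v\in\mathcal V$.*

**Proof.** We show that the integer vectors with entries bounded by $2^{O(n)}$ suffice. A finitely generated cone is closed, so by mixing $X$ with $I$ we may assume that $X$ is positive definite. For $w\in\mathbb Z^n$, the vectors $e_j\pm2w$ have odd sum, and hence gap at least 1. Their gap inequalities give

$$\|Xw\|_\infty\le w^TXw. \tag{2}$$

Take $W$, $U$ and $d$ from Theorem 2, and let $Y=W^TXW$. The entries of $U^{-1}$ are at most $2^n$ in absolute value, and $d_i\le2^nd_l$ for $i\le l$. Therefore $Y_{ii}\le n2^nd_i$ and $|(Y^{-1})_{il}|\le n8^n/d_i$ for all $i$ and $l$. By (2), the entries of the $i$th column of $XW$ are bounded by $Y_{ii}$. Hence the entries of $W^{-T}=XWY^{-1}$ are bounded by $n^316^n$.

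Round the entries of $U$ to the nearest multiples of $2^{-5n}$, obtaining $\tilde U$. Then $U\tilde U^{-1}=I+E$, where $E$ is strictly upper triangular with entries bounded by $n2^{-4n}$. The matrix $Z=(I+E)^T\mathrm{Diag}(d)(I+E)$ satisfies $Z_{ii}\ge d_i$ and, for $i<l$,

$$|Z_{il}|\le n2^{-4n}\sum_{s\le i}d_s\le n^22^{-3n}\min\{d_i,d_l\}\le\min\{d_i,d_l\}/n.$$

So $Z$ is diagonally dominant, and is a non-negative combination of matrices $aa^T$ with $a\in\{0,\pm1\}^n$. Since $X=W^{-T}\tilde U^TZ\tilde UW^{-1}$, the integer vectors $2^{5n}W^{-T}\tilde U^Ta$ have the required properties. □

Our first main result combines this lemma with the decomposition into sign patterns used in [8, Theorem 7], and with a standard conic description of an ellipsoid (see [1]).

**Theorem 3.** *The set $\mathrm{GAP}_n$ has a second-order cone formulation of size $2^{O(n^2)}$.*

**Proof.** Call $b$ *generic* if $\gamma(b)>0$, and call $H=\{z\in\{\pm1\}^n:b^Tz>0\}$ its *half*. Halves correspond to the regions of an arrangement of $2^{n-1}$ hyperplanes in $\mathbb R^n$, so there are at most $2^{n^2}$ of them.

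Impose that $X$ has unit diagonal and that $X=\sum_{v\in\mathcal V}\lambda_vvv^T$. For each half $H$, introduce variables $y^H$, $s^H$ and $\mu^H\ge0$, and impose

$$\sum_{v\in\mathcal V}y^H_vv=\sum_{z\in H}\mu^H_zz,\qquad\sum_{z\in H}\mu^H_z=1,\qquad\sum_{v\in\mathcal V}s^H_v\le1,\qquad\begin{pmatrix}\lambda_v&y^H_v\\y^H_v&s^H_v\end{pmatrix}\succeq0\quad(v\in\mathcal V).$$

This system has size $2^{O(n^2)}$. If it is satisfied, and $b$ is generic with half $H$, the Cauchy–Schwarz inequality gives

$$\gamma(b)\le\sum_{z\in H}\mu^H_z\,b^Tz=\sum_vy^H_v\,b^Tv\le(b^TXb)^{1/2}.$$

Generic vectors are dense, so $X\in\mathrm{GAP}_n$.

Conversely, let $X\in\mathrm{GAP}_n$ and take $\lambda$ from Lemma 1. The ellipsoid $\{\sum_v\sqrt{\lambda_v}\,a_vv:\|a\|_2\le1\}$ has support function $(b^TXb)^{1/2}$. If it missed $\operatorname{conv}H$ for some half $H$, there would be a $b$ with $\min_{z\in H}b^Tz>(b^TXb)^{1/2}$. As $H$ contains one of each pair $\pm z$, this minimum would equal $\gamma(b)$, contradicting (1). A common point of the two sets supplies $\mu^H$, $y_v^H=\sqrt{\lambda_v}\,a_v$ and $s^H_v=a_v^2$. □

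## 4. On faces of the cone of gap inequalities

Let $\mathcal C_n$ be the convex cone generated by the affine functions $g_b$, $b\in\mathbb R^n$. In this section, we construct a large face of $\mathcal C_n$. We need four lemmas.

**Lemma 2.** *For $n\ge2$, the cone $\mathcal C_n$ consists of all affine functions that are non-negative on $\mathrm{GAP}_n$.*

**Proof.** The constant $4=g_{e_1+e_2}+g_{e_1-e_2}$ lies in $\mathcal C_n$. By Farkas' lemma for infinite systems, it suffices to show that $\mathcal C_n$ is closed.

Suppose that $b_1>s:=\sum_{j>1}|b_j|$, and let $b'$ be $b$ with its first entry replaced by $s$. Then $\gamma(b)=b_1-s$ and $\gamma(b')=0$, and expansion gives

$$g_b=g_{b'}+(b_1-s)\sum_{j>1,\ b_j\neq0}|b_j|\,g_{e_1+\operatorname{sgn}(b_j)e_j}.$$

By symmetry, $\mathcal C_n$ is therefore generated by the compact set of functions $g_b$ with $\|b\|_1=1$ and $\|b\|_\infty\le\frac12$. Now $g_b(I)$ is the average of $(b^Tz)^2-\gamma(b)^2$ over all sign vectors $z$. It is positive whenever $b$ has two non-zero entries, and hence on all of these generators. So the cone is closed. □

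The next step is to find a vector whose entries are all large, but which is determined by its signed sums of value 1. Let $\nu\ge1$ and $h=2^\nu$, and define

$$a_0=h,\qquad a_j=h+2^{j-1}\quad(j=1,\dots,\nu+1).$$

Let $\beta$ have seven entries equal to $a_0$, seven equal to $a_1$, and six equal to each other $a_j$. Its length is $n_0=6\nu+14$, and $\sigma:=\sigma(\beta)$ is odd. A *root* of $\beta$ is a sign vector $z$ with $\beta^Tz=1$.

**Lemma 3.** *(a) Every odd integer of absolute value less than $2h$ is a signed sum of $\beta$.*

*(b) If $|b^Tz|$ is the same for all roots $z$ of $\beta$, then $b$ is a multiple of $\beta$ or has at most one non-zero entry.*

**Proof.** Group the positions into classes $0,\dots,\nu+1$ according to the value of $\beta$. The *profile* of a sign vector lists its sums over the classes. The profile $\pi=e_1-e_0$ gives a root.

For (a), let $0\le s<h$ have binary digits $s_0,\dots,s_{\nu-1}$. The profile $\pi+2\sum_js_j(e_{j+2}-e_{j+1})$ is attainable, and gives the signed sum $1+2s$. Negation gives the remaining values.

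For (b), consider the vectors

$$\rho^0=e_{\nu+1}-2e_0,\qquad\rho^j=2e_j-e_{j+1}-e_0\quad(j=1,\dots,\nu).$$

The vectors orthogonal to all of them are precisely the multiples of $a$. The profiles $\pi$ and $\pi\pm2\rho^j$ give roots. They remain attainable if two positions are deleted from one class.

Suppose first that $b$ takes a constant value $c_j$ on each class $j$. The three numbers $c^T\pi$ and $c^T\pi\pm2c^T\rho^j$ have the same absolute value, so $c^T\rho^j=0$ for all $j$. Thus $b$ is a multiple of $\beta$.

Suppose instead that $b_p\ne b_q$ for two positions in one class. Delete these positions to obtain $b'$ and $\beta'$. Each root $z'$ of $\beta'$ extends to two roots of $\beta$ with $z_p=-z_q$, and comparing them gives $b'^Tz'=0$. Any two positions of a class receive opposite signs in some root of $\beta'$ with profile $\pi$. Exchanging those signs shows that $b'$ is constant on classes. By the previous argument, $b'$ is a multiple of $\beta'$, and $b'^Tz'=0$ then forces $b'=0$. Finally, $\beta$ has roots with $z_p=z_q$ and roots with $z_p=-z_q$. So $|b_p+b_q|=|b_p-b_q|$, that is, $b_pb_q=0$. □

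We now append pairs of opposite entries to $\beta$. For $\tau\in\mathbb R^d$, let

$$b(\tau)=(\beta,\tau_1,-\tau_1,\dots,\tau_d,-\tau_d).$$

The signed sums of $b(\tau)$ are the numbers $\beta^Tz+2\varepsilon^T\tau$ with $\varepsilon\in\{0,\pm1\}^d$. In particular, $\gamma(b(\tau))\le1$. Let $\mathcal T=\{\tau:\gamma(b(\tau))=1\}$ and $n=n_0+2d$.

**Lemma 4.** *(a) For every polynomial $q$ of degree at most two, there is a linear functional $\Lambda$ such that $\Lambda(g_{b(\tau)})=q(\tau)$ for all $\tau\in\mathcal T$.*

*(b) Let $c\in\mathbb R^d$ satisfy $\|c\|_\infty<\sigma/2$, let $0\le k\le d$, and let $\mathcal T_c=\{\tau\in\mathcal T:\tau_j=c_j\text{ for }j>k\}$. Suppose that*

$$q(\tau)=\sum_{j\le k}w_j(\tau_j-c_j)^2-\kappa,$$

*with all $w_j>0$, is non-negative on $\mathcal T_c$. Then the functions $g_{b(\tau)}$ with $\tau\in\mathcal T_c$ and $q(\tau)=0$ generate a face of $\mathcal C_n$.*

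**Proof.** Write a general vector as $b=(b^\circ,u_1,v_1,\dots,u_d,v_d)$. A quadratic form in $b$ without square terms equals $b^TDb=g_b(I+D)-g_b(I)$ for some symmetric $D$ with zero diagonal. It is therefore a linear functional of $g_b$. Let $\iota(b)=b_1b_2/(\beta_1\beta_2)$. At $b(\tau)$, the forms $\iota(b)$, $u_jb_1/\beta_1$, $u_ju_l$ (for $j\neq l$) and $-u_jv_j$ take the values $1$, $\tau_j$, $\tau_j\tau_l$ and $\tau_j^2$. This proves (a).

For (b), we use the following fact three times. If a linear functional is non-negative on the generators of a face, then the generators on which it vanishes generate a face.

Let $Z$ be the set of sign vectors that begin with a root of $\beta$ and are constant on each appended pair. The functional $f\mapsto\sum_{z\in Z}f(zz^T)$ is non-negative on every $g_b$. It vanishes exactly when $|b^Tz|=\gamma(b)$ for all $z\in Z$. Suppose that it does, and let $\bar b=(b^\circ,u_1+v_1,\dots,u_d+v_d)$.

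If $u_j+v_j\ne0$ for some $j$, then reversing the sign on pair $j$ shows that the rest of the sum $b^Tz$ is zero for all $z\in Z$. The other pair sums therefore vanish, and $b^\circ=0$ by Lemma 3(b). If all pair sums vanish, Lemma 3(b) applies to $b^\circ$ directly. The resulting face is thus generated by the functions $g_b$ of two kinds:

- those with $b=b(\tau)$ for some $\tau\in\mathcal T$;
- *degenerate* ones, for which $\bar b$ has at most one non-zero entry and $\gamma(b)=\|\bar b\|_1$.

Consider the forms

$$\varphi_j(b)=-u_jv_j-\frac{c_j}{\sigma}(u_j-v_j)\,\sigma(b^\circ)+c_j^2\,\iota(b).$$

We have $\varphi_j(b(\tau))=(\tau_j-c_j)^2$. If $b$ is degenerate, then $\iota(b)=0$. We claim that in this case $\varphi_j(b)\ge0$, with equality only if $u_jv_j=0$.

If $b^\circ=0$, then $\varphi_j(b)=-u_jv_j$. Either $u_j+v_j=0$, or the other pairs cancel and $|u_j+v_j|=\gamma(b)\le|u_j-v_j|$. The claim follows in both cases.

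If $b^\circ$ has a non-zero entry $s$, then $v_j=-u_j$ and $|s|=\gamma(b)\le\big||s|-2|u_j|\big|$. Hence $u_j=0$ or $|u_j|\ge|s|$. Since $|2c_j/\sigma|<1$, the value $\varphi_j(b)=u_j^2-(2c_j/\sigma)u_js$ is positive unless $u_j=0$. This proves the claim.

Now apply the functional $\sum_{j>k}\varphi_j$, followed by $\sum_{j\le k}w_j\varphi_j-\kappa\iota$. The generators of the first kind that survive are those in the statement. A surviving degenerate $b$ has $u_jv_j=0$ for all $j$. It then has at most one non-zero entry, so that $g_b=0$. □

It remains to arrange that many points of $\mathcal T_c$ lie on an ellipsoid and none lie inside it. Let $m\ge1$ and $R=2^{m+2}$. For a *block* $u=(u_0,\dots,u_4)\in\mathbb R^5$, define

$$\chi(u)=\sum_{j=0}^4\big(u_j/R^j-2^m\big)^2-4^m.$$

If $\chi(u)\le0$, then $0\le u_j<R^{j+1}$ for all $j$. Call $u$ *good* if $\chi(u)=0$ and every $u_j/R^j$ is an integer. By Lagrange's four-square theorem, there are at least $2^m$ good blocks.

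We view $t=(t_{ij})\in\mathbb R^{5m}$ as $m$ blocks $t^1,\dots,t^m$, and pad it with zeros when adding it to a longer vector. The next lemma uses the familiar encoding of circuits as subset-sum equations (cf. [13]). It is essential that the number of unknowns is linear in $m$.

**Lemma 5.** *There are an integer $d'\ge5m$, a vector $o\in\mathbb Z^{d'}$ and a positive integer $\omega$, with $d'=O(m)$ and $\|o\|_1+\omega\le2^{O(m)}$, such that the equation*

$$\varepsilon^T(o+t)=\omega,\qquad\varepsilon\in\{0,\pm1\}^{d'}, \tag{3}$$

*(a) has no solution if all blocks of $t$ are good;*

*(b) has a solution if some block $t^i$ is integral, satisfies $\chi(t^i)\le0$, and is not good.*

**Proof.** By Chebyshev's estimates, there is a set $\mathcal P$ of $O(m/\log(2m))$ primes, each $O(m)$, whose product $\Pi$ satisfies $4^{m+1}<\Pi\le2^{O(m)}$. For $p\in\mathcal P$, let $E_p\in[0,\Pi)$ be congruent to 1 modulo $p$ and to 0 modulo the other primes. We use the following $O(m)$ binary unknowns:

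- selectors $\varepsilon_{ij}$, one for each coordinate of $t$;
- the bits of five integers $\delta_0,\dots,\delta_4\in[0,R)$;
- the bits of non-negative integers $v_{jp}$ and $q_j$, for $0\le j\le4$ and $p\in\mathcal P$, each of $O(\log(2m))$ bits;
- one bit per prime, used to select a prime.

We impose the six equations

$$\sum_{i,j}\varepsilon_{ij}t_{ij}=\sum_{j=0}^4\delta_jR^j, \tag{4}$$

$$\delta_j=\sum_{p\in\mathcal P}E_pv_{jp}-\Pi q_j\qquad(j=0,\dots,4). \tag{5}$$

Equation (5) forces $v_{jp}\equiv\delta_j\pmod p$. Conversely, any $\delta_j\in[0,R)$ extends to a solution of (5), with $v_{jp}$ its residue modulo $p$ and $0\le q_j\le\sum_{p\in\mathcal P}p$.

We also require that exactly one prime $p$ is selected, and that one of the following holds:

(A) exactly one selector $\varepsilon_{ij}$ equals 1, and $\delta_l\ne0$ for some $l<j$;

(B) the selectors equal to 1 form exactly one whole block, and $\sum_j(v_{jp}-2^m)^2\not\equiv4^m\pmod p$.

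This requirement can be checked by a Boolean circuit with $O(m)$ gates. Indeed, the tests on the selectors and on the $\delta_l$ take $O(m)$ gates. Extracting the five numbers $v_{jp}$, together with hard-wired values of $p$ and $2^m\bmod p$, takes $O(|\mathcal P|\log(2m))=O(m)$ gates. The remaining arithmetic involves only a constant number of operations on numbers of $O(\log(2m))$ bits.

Build the circuit from NAND gates. A gate with inputs $\xi_1,\xi_2$ and output $\xi_3$ is expressed by $\xi_1+\xi_2+2\xi_3-\xi_4=2$, with a new binary unknown $\xi_4$. One more equation sets the output of the circuit to 1. Finally, let every unknown range over $\{0,\pm1\}$, and force each intended binary unknown $\xi$ to be binary by an equation $2\xi-\xi'=1$, with $\xi'$ new. We now have a linear system in $d'=O(m)$ unknowns, of which the selectors are the first $5m$.

If all blocks are good, the system has no solution. In case (A), equation (4) would say that $t_{ij}$ is not a multiple of $R^j$. In case (B), it would give $\delta_j=t_{ij}/R^j$ for all $j$, and hence $\chi(t^i)\not\equiv0\pmod p$.

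Under the hypothesis of (b), the system has a solution. If some $t_{ij}$ in the given block is not a multiple of $R^j$, select it and use (A). Otherwise $\chi(t^i)$ is an integer in $[-4^m,0)$. Some prime in $\mathcal P$ does not divide it, and we use (B).

It remains to merge the equations. Number them $0,1,2,\dots$, starting with (4). Let the integer $B_s$ bound the absolute difference between the two sides of equation $s$, over all values of the unknowns in $\{0,\pm1\}$ and all $t\in[0,R^5]^{5m}$. Multiply equation $s$ by $\prod_{l<s}(B_l+1)$ and add the results. This gives an equation of the form (3). Six of the $B_s$ are $2^{O(m)}$ and the other $O(m)$ are $O(1)$, so its coefficients are bounded by $2^{O(m)}$.

Every solution of the system solves (3), which proves (b). For integral $t\in[0,R^5]^{5m}$ the converse holds as well, by successive reduction modulo $B_0+1,B_1+1,\dots$. This proves (a). In particular $\omega\ne0$, since otherwise $\varepsilon=0$ would be a solution. Replacing $\omega$ by $-\omega$ does not affect solvability, so we may take $\omega>0$. □

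We can now give the promised face.

**Theorem 4.** *Let $m\ge1$ and $M=2^{5m+10}$. There are an integer $n=O(m)$, a set $S\subseteq\{0,\dots,M\}^{5m}$ with $|S|\ge2^{m^2}$, and vectors $b_t\in\mathbb R^n$ for $t\in S$, such that:*

*(a) each $2b_t$ is an integer vector with gap 2;*

*(b) the functions $g_{b_t}$ generate a face of $\mathcal C_n$;*

*(c) for every polynomial $q$ of degree at most two, there is a linear functional $\Lambda$ with $\Lambda(g_{b_t})=q(t)$ for all $t\in S$.*

**Proof.** Let $S$ consist of the vectors whose $m$ blocks are all good, and note that $M=R^5$. Take $d'$, $o$ and $\omega$ from Lemma 5. Choose $\nu=O(m)$ such that $h=2^\nu>\omega+\|o\|_1+5mM$. Set $d=d'+1$ and

$$\tau(t)=(o+t,\ \sigma/2-\omega),\qquad b_t=b(\tau(t))\qquad(t\in\mathbb R^{5m}).$$

Then $n=n_0+2d=O(m)$. Up to sign, the signed sums of $b_t$ are of the two forms

$$\beta^Tz+2\varepsilon^T(o+t)\qquad\text{and}\qquad(\beta^Tz+\sigma)+2\big(\varepsilon^T(o+t)-\omega\big). \tag{6}$$

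Let $t\in S$. Sums of the first form are odd, and sums of the second form are even. In the second form, $\beta^Tz+\sigma$ is either 0 or at least $2h$, because all entries of $\beta$ are at least $h$. The other term has absolute value less than $2h$, and is non-zero by Lemma 5(a). Hence $\gamma(b_t)=1$. This proves (a), and (c) follows from Lemma 4(a).

Now let $t$ be any real vector with $\tau(t)\in\mathcal T$, and suppose that $\chi(t^i)\le0$. Each number $o_{ij}+t_{ij}$ then has absolute value less than $h$. It must be an integer: otherwise, by Lemma 3(a), its double would be at distance less than 1 from a signed sum of $\beta$, giving $\gamma(b_t)<1$. So $t^i$ is integral. If it were not good, Lemma 5(b) and the choice $z=(-1,\dots,-1)$ in the second form of (6) would give $\gamma(b_t)=0$. So $t^i$ is good.

It follows that $\sum_i\chi(t^i)\ge0$ whenever $\tau(t)\in\mathcal T$, with equality exactly when $t\in S$. Apply Lemma 4(b) to this function, with $k=5m$. The first $5m$ entries of $c$ are the numbers $o_{ij}+2^mR^j$, and the others are the fixed entries of $\tau(t)$. All have absolute value less than $\sigma/2$. This proves (b). □

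## 5. On factorizations over integer points

For $\ell\in\mathbb Z^k$ and $x\in\mathbb Z+\frac12$, the quadratic $(\ell^Tt-x)^2-\frac14$ is non-negative on $\mathbb Z^k$. In this section, we show that these quadratics have no small psd factorization over any large set of integer points. The bound must be polynomial in both the dimension and the size of the coordinates, since we will apply it when $k$ and $\log M$ are both proportional to $n$.

The proof interpolates a factorization to half-integers, where the quadratics become negative. Evaluation at a half-integer is also the source of the contradiction in [12,17]. The idea that a factorization must be regular at most points is borrowed, in quantitative form, from Scheiderer [21]. The treatment of frequencies follows the circle method.

We write $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$, and $\|\theta\|$ for the distance from $\theta$ to the nearest integer. We begin with two lemmas.

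**Lemma 6.** *Let $P(x)$ and $\Gamma(x)$ be real symmetric $r\times r$ matrices whose entries are trigonometric polynomials with a common period and degree at most $D$. Suppose that $\Gamma\succ0$ and $-\Gamma\preceq P\preceq\Gamma$ everywhere. Let $G(x)$ be the inverse of the lower triangular Cholesky factor of $\Gamma(x)$. Then each entry of $GPG^T$ has total variation at most $16rD$ over a period.*

**Proof.** Let $a_i$ be the last column of the adjugate of the leading $i\times i$ submatrix of $\Gamma$, padded with zeros. Its entries have degree at most $(r-1)D$, and row $i$ of $G$ is $a_i^T/(a_i^T\Gamma a_i)^{1/2}$. The $(i,j)$ entry $f$ of $GPG^T$ is continuous and lies in $[-1,1]$. If $f(x)=\lambda$, then $x$ is a zero of

$$(a_i^TPa_j)^2-\lambda^2(a_i^T\Gamma a_i)(a_j^T\Gamma a_j),$$

which has degree at most $4rD$. If this vanishes identically, $f$ is constant. Otherwise it has at most $8rD$ zeros in a period. By Banach's indicatrix formula, the variation of $f$ is the integral over $\lambda\in[-1,1]$ of the number of solutions of $f(x)=\lambda$. □

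**Lemma 7.** *For $w\ge2$, there are real continuous functions $\psi$ and $\Psi$ on $\mathbb R$ such that:*

*(a) $|\psi|\le\Psi$ and $0<\Psi(u)=O\big(w^3/(w+|u|)^4\big)$;*

*(b) the Fourier transforms $\hat\psi$ and $\hat\Psi$ vanish outside $(-1/w,1/w)$, and $\hat\psi=1$ on $[-1/(2w),1/(2w)]$;*

*(c) $\sum_{y\in\mathbb Z}f(x-y)\,\mathrm e(\theta y)=\hat f(\theta)\,\mathrm e(\theta x)$ for $f\in\{\psi,\Psi\}$, $x\in\mathbb R$ and $|\theta|\le\frac12$;*

*(d) $\sum_{j\in\mathbb Z+1/2}\psi(j)\,(j^2-\frac14)=-\frac14$.*

**Proof.** Let $\hat\psi_1$ be real, smooth, even, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. The convolution of $\psi_1(u/2)^2$ with $(1+u^2)^{-2}$ is bounded above and below by positive multiples of $(1+u^2)^{-2}$. Its transform is supported in $(-1,1)$. Let $\Psi_1$ be a multiple of it that dominates $|\psi_1|$, and set $\psi(u)=\psi_1(u/w)/w$ and $\Psi(u)=\Psi_1(u/w)/w$. Then (a) and (b) hold. Parts (c) and (d) follow from Poisson summation, using for (d) that $\hat\psi''$ vanishes at all integers. □

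**Theorem 5.** *Let $k,M\ge1$, and let $S\subseteq\{0,\dots,M\}^k$ have $N\ge1$ elements. Let $B_t$, for $t\in S$, be psd matrices of order $r$. Suppose that, for every $\ell\in\mathbb Z^k$ and $x\in\mathbb Z+\frac12$, there is a psd matrix $A$ with*

$$\langle A,B_t\rangle=(\ell^Tt-x)^2-\tfrac14\qquad(t\in S). \tag{7}$$

*Then $N=O(r^{20}k^{24}M^{84})$.*

**Proof.** *Step 1: rescaling* (cf. [2,14]). Restrict all matrices to the sum of the ranges of the $B_t$, which can only decrease $r$. Let $\bar B$ maximize $\log\det$ over the convex hull of the $B_t$. Optimality gives $\operatorname{tr}(\bar B^{-1}B_t)\le r$ for all $t$. After a congruence, we may assume that $\bar B=I$. Then

$$\operatorname{tr}B_t\le r,\qquad\operatorname{tr}A\le\max_t\langle A,B_t\rangle. \tag{8}$$

Append a diagonal entry 1 to each $B_t$ and a diagonal entry 0 to each $A$. This increases $r$ by one and preserves (7) and (8).

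Let $C_0\ge8$ be an absolute integer constant, to be fixed at the end, and put

$$J=kM,\quad w=2M^2,\quad L=C_0k^2M^{12}r^3,\quad T=4J^2L,\quad\eta=2r/\sqrt N.$$

The implied constants below do not depend on $C_0$.

*Step 2: choosing $\ell$.* Choose the entries of $\ell$ independently, each as a sum of $J$ independent uniform elements of $\{0,\dots,L-1\}$. Then $0\le\ell^Tt\le T/4$ on $S$. Moreover, if $\|\theta\|\ge1/L$, then

$$|\mathbb E\,\mathrm e(\theta\ell_i)|\le(2L\|\theta\|)^{-J}\le2^{-J}\le1/N. \tag{9}$$

For $y\in\mathbb Z$, define

$$B(y)=\frac1N\sum_{t:\ \ell^Tt\equiv y\ (\mathrm{mod}\ T)}B_t,$$

and let $p(y)$ be its last diagonal entry. The values of $p$ over a period sum to 1. We have $B(y)=\sum_\theta\hat B(\theta)\,\mathrm e(\theta y)$, where $\theta$ runs over the multiples of $1/T$ modulo 1 and

$$\hat B(\theta)=\frac1{NT}\sum_tB_t\,\mathrm e(-\theta\ell^Tt).$$

Call $\theta$ *major* if $\|q\theta\|\le1/L$ for some $q\in\{1,\dots,M\}$, and *minor* otherwise. If $\theta$ is minor and $t\ne t'$, then (9), applied to a coordinate in which $t$ and $t'$ differ, gives $|\mathbb E\,\mathrm e(\theta\ell^T(t-t'))|\le1/N$. Since $0\le\langle B_t,B_{t'}\rangle\le r^2$, we obtain

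$$\mathbb E\|\hat B(\theta)\|_F^2\le2r^2/(NT^2).$$

We can therefore fix $\ell$ so that $\sum_{\theta\text{ minor}}\|\hat B(\theta)\|_F<\eta$. Define

$$H(y)=\eta I+\sum_{\theta\text{ major}}\hat B(\theta)\,\mathrm e(\theta y).$$

This matrix is real and symmetric, and

$$0\preceq B(y)\prec H(y)\preceq B(y)+2\eta I\qquad(y\in\mathbb Z). \tag{10}$$

Each major frequency lies within $1/L$ of a fraction with denominator at most $M$. Modulo 1, there are at most $M^2$ such fractions, at mutual distance at least $2/w$. Since $L\ge4w$, the major frequencies fall into at most $M^2$ groups. Each group has diameter at most $2/L\le1/(2w)$, and different groups are at distance at least $1/w$. Let $\mathcal R$ contain one frequency from each group, with $0\in\mathcal R$.

There are at most $3M^2T/L$ major frequencies, and the Fourier coefficients of $p$ have modulus at most $1/T$. Hence

$$p(y)\le3M^2/L+\eta. \tag{11}$$

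*Step 3: interpolation.* Take $\psi$ and $\Psi$ from Lemma 7. For real $x$ and $\alpha\in\mathcal R$, define

$$P_\alpha(x)=\sum_{y\in\mathbb Z}\psi(x-y)\,\mathrm e(-\alpha y)H(y),\qquad\Gamma(x)=\sum_{y\in\mathbb Z}\Psi(x-y)H(y).$$

By Lemma 7(b) and (c), $P_\alpha$ retains exactly the frequencies of $H$ in the group of $\alpha$, shifted by $-\alpha$. Likewise, $\Gamma$ involves only the group of 0. So all these matrices are trigonometric polynomials of period $T$ and degree at most $2T/L=8J^2$, and

$$H(y)=\sum_{\alpha\in\mathcal R}\mathrm e(\alpha y)P_\alpha(y)\qquad(y\in\mathbb Z). \tag{12}$$

Since $H\succ0$ and $|\psi|\le\Psi$, we have $\Gamma\succ0$, and the real and imaginary parts of $P_\alpha$ lie between $-\Gamma$ and $\Gamma$.

Take $G$ as in Lemma 6, and put $Q_\alpha=GP_\alpha G^T$. Let $V$ be the sum of the variations, over a period, of the real and imaginary parts of all entries of all the $Q_\alpha$. Lemma 6 gives

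$$V=O(M^2r^3J^2).$$

The important point is that this bound does not involve $L$.

*Step 4: $P_0$ is almost psd at most half-integers.* Since $\hat\Psi(\alpha)=0$ for $\alpha\in\mathcal R\setminus\{0\}$, Lemma 7(c) gives

$$\hat\Psi(0)\,Q_0(x)=\sum_y\Psi(x-y)\sum_\alpha\mathrm e(\alpha y)\,Q_\alpha(x).$$

Replace $Q_\alpha(x)$ by $Q_\alpha(y)$ on the right. By (12), the result is $\sum_y\Psi(x-y)G(y)H(y)G(y)^T$, which is psd. The change has norm at most

$$\Delta(x):=\sum_y\Psi(x-y)\sum_\alpha\|Q_\alpha(x)-Q_\alpha(y)\|_F.$$

As $\hat\Psi(0)\ge\hat\psi(0)=1$, we obtain $Q_0(x)\succeq-\Delta(x)I$, that is,

$$P_0(x)\succeq-\Delta(x)\,\Gamma(x). \tag{13}$$

Let $\mathcal X$ be the set of the $T$ elements of $\mathbb Z+\frac12$ in $(-T/2,T/2)$. For fixed $j$, the intervals with endpoints $x-j$ and $x$, for $x\in\mathcal X$, cover each point modulo $T$ at most $|j|+1$ times. Therefore

$$\sum_{x\in\mathcal X}\Delta(x)\le V\sum_{j\in\mathbb Z+1/2}\Psi(j)(|j|+1)=O(wV). \tag{14}$$

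*Step 5: the final estimate.* For $x\in\mathcal X$, let $A_x$ satisfy (7) for the chosen $\ell$. By (8), $\operatorname{tr}A_x\le T^2$. So, by (10), $\langle A_x,H(y)\rangle$ differs from $\langle A_x,B(y)\rangle$ by at most $2\eta T^2$. Also,

$$\langle A_x,B(y)\rangle=p(y)\big((\bar y-x)^2-\tfrac14\big),$$

where $\bar y\in\{0,\dots,T-1\}$ is the residue of $y$.

If $p(y)>0$, then $\bar y\le T/4$ and $|\bar y-x|<3T/4$. In that case either $y=\bar y$, or $|y-x|>T/4$ and $(\bar y-x)^2\le9(y-x)^2$. Using (11) and Lemma 7(a), we get

$$0\le\langle A_x,\Gamma(x)\rangle=O\big(w^2M^2/L+\eta T^2\big). \tag{15}$$

Next, substitute $j=x-y$ in the definition of $P_0$. Since $\sum_{x\in\mathcal X}p(x-j)=1$ for every $j\in\mathbb Z+\frac12$, we obtain

$$\sum_{x\in\mathcal X}\langle A_x,P_0(x)\rangle=\sum_{j\in\mathbb Z+1/2}\psi(j)\big(j^2-\tfrac14\big)+O\Big(\sum_{|j|>T/4}\Psi(j)j^2\Big)+O(\eta T^3).$$

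By Lemma 7(a) and (d), the right-hand side is $-\frac14+O(w^3/T+\eta T^3)$. By (13)–(15), the left-hand side is at least $-O\big(w^3M^2V/L+wV\eta T^2\big)$. Hence

$$\tfrac14=O\big(w^3/T+w^3M^2V/L+wV\eta T^2+\eta T^3\big).$$

Now $w^3M^2V=O(k^2M^{12}r^3)$. So the first two terms are $O(1/C_0)$, and $wV=O(T)$. Fixing $C_0$ large enough, we conclude that $\eta T^3=\Omega(1)$. Thus $N=O(r^2T^6)$, and $T=4C_0k^4M^{14}r^3$ gives the result. □

## 6. On the size of semidefinite formulations

We are now in a position to prove our second main result.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. If a convex set $K$ contains $\mathrm{GAP}_n$ and satisfies all gap-2 inequalities, then every semidefinite formulation of $K$ has size at least $2^{cn^2}$.*

**Proof.** Suppose that $K$ has a formulation of size $r$. Apply Theorem 4 with $m=\Omega(n)$, chosen so that the vectors $b_t$ have length $n'\le n$. Let $K'$ be the projection of $K$ onto the leading $n'\times n'$ submatrix. It has a formulation of size $r$, and it contains $\mathrm{GAP}_{n'}$. By Theorem 4(a), every $g_{b_t}$ is non-negative on it. Theorem 1 yields psd matrices of order $r+1$ with

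$$g_{b_t}(X)=\langle A_X,B_t\rangle\qquad(X\in K',\ t\in S).$$

Consider the convex cone $\mathcal D=\{(\langle A,B_t\rangle)_{t\in S}:A\succeq0\}$. It is closed, since $A$ may be restricted to the range of $\sum_tB_t$, where a bound on $\sum_t\langle A,B_t\rangle$ bounds $A$. We claim that $\mathcal D$ contains $(q(t))_{t\in S}$ for every quadratic polynomial $q$ that is non-negative on $S$.

Suppose not. Then there are real numbers $\lambda_t$ such that $\sum_t\lambda_tq(t)<0$, while $\sum_t\lambda_t\langle A,B_t\rangle\ge0$ for all $A\succeq0$. The function $f=\sum_t\lambda_tg_{b_t}$ is non-negative on $K'$, and so lies in $\mathcal C_{n'}$ by Lemma 2. It also lies in the linear span of the face in Theorem 4(b). A face of a convex cone is the intersection of the cone with the span of that face. Hence $f=\sum_t\mu_tg_{b_t}$ for some $\mu\ge0$. Applying the functional of Theorem 4(c) to both expressions for $f$ gives

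$$\sum_t\lambda_tq(t)=\sum_t\mu_tq(t)\ge0,$$

a contradiction. This proves the claim.

In particular, the matrices $B_t$ satisfy the hypothesis of Theorem 5, with $k=5m$ and $M=2^{5m+10}$. Therefore

$$2^{m^2}\le|S|\le(r+1)^{20}\,2^{O(m)},$$

and $r\ge2^{m^2/20-O(m)}=2^{\Omega(n^2)}$. □

Theorems 3 and 6 together give the result in the title.

**Corollary 1.** *The smallest semidefinite formulation and the smallest second-order cone formulation of $\mathrm{GAP}_n$ both have size $2^{\Theta(n^2)}$.*

The simplest case of Lemma 4 deals with linear formulations, and with the polyhedrality question of [8]. We have not tried to minimize the number of vertices.

**Corollary 2.** *For $n\ge22$, the set $\mathrm{GAP}_n$ is not a polyhedron, and so has no linear formulation.*

**Proof.** By projection, it suffices to treat $n=22$. Take $\nu=1$ and $d=1$, and let $\tau=\sigma/2-s$ with $\frac12\le s\le\frac32$. Up to sign, each signed sum of $b(\tau)$ is either an odd integer or $(\beta^Tz+\sigma)-2s$. Since $\beta^Tz+\sigma$ is 0 or at least 4, we have $\tau\in\mathcal T$. By Lemma 4(b), with $k=0$ and $\kappa=0$, the function $g_{b(\tau)}$ spans an extreme ray of $\mathcal C_{22}$. These rays are distinct, by Lemma 4(a). So $\mathcal C_{22}$ is not finitely generated, and the result follows from Lemma 2. □

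We end with two questions. The first concerns the constant in the exponent of Corollary 1, for which our upper and lower bounds are far apart. The second concerns approximation. Theorem 6 is about exact formulations, and its proof uses inequalities with exponentially large coefficients. It would be useful to know how the size of the smallest semidefinite approximation of $\mathrm{GAP}_n$ depends jointly on $n$ and on the accuracy required.

## References

[1] A. Ben-Tal, A. Nemirovski, Lectures on Modern Convex Optimization, SIAM, Philadelphia, 2001.

[2] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179–199.

[3] M. Deza, V.P. Grishukhin, M. Laurent, The hypermetric cone is polyhedral, Combinatorica 13 (1993) 397–411.

[4] M.M. Deza, M. Laurent, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

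[5] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578, 2026.

[6] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109–118.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015), Article 17.

[8] L. Galli, K. Kaparis, A.N. Letchford, Complexity results for the gap inequalities for the max-cut problem, Oper. Res. Lett. 40 (2012) 149–152.

[9] L. Galli, K. Kaparis, A.N. Letchford, Gap inequalities for the max-cut problem: a cutting-plane algorithm, in: Proc. ISCO 2012, Lecture Notes in Computer Science, vol. 7422, Springer, Berlin, 2012.

[10] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115–1145.

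[11] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

[12] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, Comput. Complexity 10 (2001) 139–154.

[13] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, New York, 1972, pp. 85–103.

[14] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[15] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, preprint, arXiv:2612.02300, 2026.

[16] M. Laurent, S. Poljak, Gap inequalities for the cut polytope, European J. Combin. 17 (1996) 233–254.

[17] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, in: Proc. STOC 2015, pp. 567–576.

[18] A.K. Lenstra, H.W. Lenstra, L. Lovász, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982) 515–534.

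[19] A.N. Letchford, M.M. Sørensen, Binary positive semidefinite matrices and associated integer polytopes, Math. Program. 131 (2012) 253–271.

[20] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, 2026.

[21] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[22] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
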